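\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nt}{N_t^\sigma}
\newcommand{\dz}[1]{\lVert #1\rVert_{\Z}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title[A hierarchy of switching rates]{A hierarchy of superlinear switching rates\\ for stability of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study continuous-time switched linear systems whose switching signals are constrained only through the growth of the number of switches. Call a finite family of matrices $h$-stable if the system is globally asymptotically stable under each signal that makes $O(h(t))$ switches up to time $t$. For functions $h$ with $h(t)/t$ nondecreasing we prove a dichotomy. If $\int_1^\infty t^2h(t)^{-2}\dd t$ diverges, then for every $\tilde h$ with $\tilde h/h\to\infty$, however slowly, some family of $68$ Hurwitz matrices in dimension $60$ is $h$-stable but not $\tilde h$-stable. If the integral converges, then every $h$-stable family is uniformly exponentially stable under arbitrary switching. In particular, on the scale $h(t)=t^p$, the finite critical exponents of families of Hurwitz matrices fill exactly the interval $[1,3/2]$. The construction encodes a problem of Diophantine approximation in the switching signal.
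\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A \emph{switched linear system} evolves according to one of finitely many linear differential equations, and a \emph{switching signal} decides which equation is in force. Stability of the individual equations does not imply stability of the switched system, and the usual remedy is to limit the number $\Nt$ of switches that the signal $\sigma$ makes up to time $t$. The average dwell time condition \cite{HM} imposes a linear bound on $\Nt$.

Kundu and Chatterjee \cite{KC} proposed to measure $\Nt$ against an arbitrary class $\mathcal K_\infty$ function $h$, and offered $t\ln(1+t)$ and $t^{3/2}$ as examples; see \cite{KCL} for a continuation. This freedom raises a question that does not seem to have been asked: \emph{for which $h$ does the growth order of $\Nt$ actually matter for stability?} Can a system tolerate every signal with $O(t\ln t)$ switches, but not every signal with slightly more? One might expect only a few orders to be relevant, since a family is specified by finitely many real numbers.

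The existing theory addresses the two ends of the scale. Stability under arbitrary switching is described by extremal norms \cite{Bar}, and converse Lyapunov theorems for average dwell time were obtained in \cite{DRT}. Systems with a non-strict Lyapunov function may converge under assumptions of dwell time type without doing so under all signals \cite{Hes,SVR,BJ}. Quantitative work deals with the cost of approximating a chattering control by one of bounded variation \cite{CGPT}, and with the error of discretizing a system that has a fixed dwell time \cite{MP}. Irregular rates are known to occur for the growth of the \emph{trajectories} of marginally unstable discrete-time systems \cite{Mor21,VM}. To our knowledge, no earlier result determines which growth orders of $\Nt$ can separate stability from its failure.

We answer the question for all $h$ such that $h(t)/t$ is nondecreasing, when all transitions between the systems are allowed.
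\begin{itemize}[label=$\circ$,leftmargin=*]
\item If $\int_1^\infty t^2h(t)^{-2}\dd t=\infty$, then the order $h$ is distinguished from any prescribed larger order by some family. The dimension and the number of matrices are fixed, and only two real parameters vary. This is our principal contribution, and it covers both examples from \cite{KC} quoted above.
\item In particular, there is no superlinear bound on $\Nt$ that is tolerated by all families that are stable under every average dwell time.
\item The range of $h$ cannot be enlarged. If the integral converges, then stability under all signals with $\Nt=O(h(t))$ already implies stability under arbitrary switching.
\end{itemize}

The definitions and three auxiliary facts are in \S\ref{s:prelim}. The main theorem is stated and discussed in \S\ref{s:main}, and the families behind it are described in \S\ref{s:example}. Some open questions appear in \S\ref{s:concl}. Appendices \ref{a:facts} and \ref{a:main} contain the proofs.

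\section{Preliminaries}\label{s:prelim}

Let $(A_u)_{u\in\mathcal P}$ be a finite family of real $d\times d$ matrices; its indices are called \emph{modes}. A switching signal is a right-continuous map $\sigma:[0,\infty)\to\mathcal P$ with finitely many discontinuities on each bounded interval, and $\Nt$ is the number of discontinuities in $(0,t]$. We write $\Phi_\sigma(t)$ for the transition matrix from time $0$ to time $t$ of
\begin{equation}\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}
For a given $\sigma$, the system is globally asymptotically stable (GAS) exactly when $\Phi_\sigma(t)\to0$ as $t\to\infty$. The family is \emph{uniformly exponentially stable under arbitrary switching} if $\lVert\Phi_\sigma(t)\rVert\le Ce^{-ct}$ for all $\sigma$ and $t$.

Here and below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the family, but not on the signal or on time. The Euclidean norm is $|\cdot|$, and $\dz{s}$ is the distance from $s\in\R$ to $\Z$.

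\subsection{Properties of switching signals}
For a class $\mathcal K_\infty$ function $h$, the upper $h$-frequency of a signal \cite{KC} is
\[
\hat\nu_h=\limsup_{t\to\infty}\Nt/h(t).
\]

\begin{definition}
The family is \emph{$h$-stable} if \eqref{e:sys} is GAS for every signal with $\hat\nu_h<\infty$. We call $h$ a \emph{gauge} if $h(t)/t$ is nondecreasing on $[1,\infty)$.
\end{definition}

Multiplying $h$ by a positive constant does not affect $h$-stability. In proofs we therefore normalize gauges by $h(1)=1$, and put $\omega_j=h(j)/j$ for $j=1,2,\dots$. Then $1\le\omega_1\le\omega_2\le\cdots$, and $\sum_j\omega_j^{-2}$ converges if and only if
\[
I(h)=\int_1^\infty\frac{t^2}{h(t)^2}\dd t
\]
is finite.

\subsection{Properties of two auxiliary systems}
The first system is a \emph{clock}. It contracts unless the signal stays close to the periodic schedule $\kappa_*(t)=\lfloor t\rfloor\bmod4$.

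\begin{fact}\label{f:clock}
There are Hurwitz matrices $H_0,\dots,H_3\in\R^{2\times2}$, a number $L\ge5$, and a function $W$ with $c|z|\le W(z)\le C|z|$, such that the nonzero solutions of $\dot z=H_{\kappa(t)}z$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every signal $\kappa$, the function $W(z(t))$ is nonincreasing.
\item For $\kappa=\kappa_*$, it is constant along some nonzero solution.
\item Let $\kappa$ and $t_0\ge0$ be arbitrary, and put $\ell=\ln W(z(t_0))-\ln W(z(t_0+L))$. For some $s\in[t_0,t_0+L-5]$, the set $\{t\in[0,5]:\kappa(s+t)\ne\kappa_*(t)\}$ has measure at most $C\sqrt\ell$.
\end{enumerate}
\end{fact}

The second system is an \emph{oscillator} in $\R^3$:
\begin{equation}\label{e:osc}
\dot y=e_{i(t)+1}-e_{i(t)},\qquad y(0)=(w,0,0),\qquad 0\le t\le1.
\end{equation}
Here $e_1,e_2,e_3$ is the standard basis, indices are read modulo $3$, and $w\in[0,1]$. The sum of the coordinates remains equal to $w$, which we call the \emph{size}. If $w>0$ and $i(t)$ takes the values $1,2,3,1,\dots$ for a time $w$ each, then $y$ goes round the triangle with vertices $we_1,we_2,we_3$, and $y_{i(t)+2}(t)=0$ throughout. We call this the \emph{regular motion}. It uses about $1/w$ switches, and it ends at $y(0)$ precisely when $w=1/(3n)$ for a positive integer $n$. Both observations persist under perturbation. Put
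\[
\mathcal Z=\{0\}\cup\{1/(3n):n=1,2,\dots\}.
\]

\begin{fact}\label{f:osc}
Suppose that $i(\cdot)$ in \eqref{e:osc} has at most $M$ intervals of constancy, and let $\Delta=\int_0^1|y_{i(t)+2}(t)|\dd t$. Then, with absolute constants,
\begin{align}
\Delta+w+|y(1)|&\ge c/M,\label{e:osc1}\\
\dist(w,\mathcal Z)&\le C\bigl(\Delta+|y(1)-y(0)|\bigr).\label{e:osc2}
\end{align}
\end{fact}

\subsection{Properties of pairs of real numbers}
Let $U_0=[1,\frac54]\times[\frac32,\frac74]$. For $\gamma\in\R$, $(\alpha,\beta)\in U_0$ and $\nu\ge1$, define
\begin{equation}\label{e:R}
r_\gamma(\nu)=\min_{1\le n\le\nu^{1/4}}\frac{\dz{n\gamma}}{n^3},
\qquad
R(\nu)=R_{\alpha,\beta}(\nu)=\min\Bigl\{\frac1\nu,\ r_\alpha(\nu),\ r_\beta(\nu)\Bigr\},
\end{equation}
where $n$ ranges over the integers. The function $R$ is nonincreasing in $\nu$ and continuous in $(\alpha,\beta)$.

\begin{fact}\label{f:dioph}
Let $(\omega_j)$ and $(g_j)$ be nondecreasing sequences in $[1,\infty)$ with $\sum_j\omega_j^{-2}=\infty$ and $g_j\to\infty$. There is $(\alpha,\beta)\in U_0$ such that
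\[
\sum_jR(K\omega_j)^2=\infty\quad\text{for every }K\ge1,
\qquad\text{and}\qquad
\sum_jR(g_j\omega_j)^2<\infty.
\]
\end{fact}

The three facts are proved in Appendix \ref{a:facts}.

\section{Main result}\label{s:main}

\begin{theorem}\label{t:main}
Let $h$ be a gauge.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose that $I(h)=\infty$. For every class $\mathcal K_\infty$ function $\tilde h$ with $\tilde h(t)/h(t)\to\infty$, there is a family of $68$ Hurwitz matrices in $\R^{60\times60}$ that is $h$-stable but not $\tilde h$-stable.
\item Suppose that $I(h)<\infty$. Then every finite $h$-stable family, in any dimension, is uniformly exponentially stable under arbitrary switching.
\end{enumerate}
\end{theorem}

Define the \emph{critical exponent} of a finite family of Hurwitz matrices as the supremum of those $p>0$ for which it is $t^p$-stable.

\begin{cor}\label{c:exp}
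The set of critical exponents of finite families of Hurwitz matrices is $[1,\frac32]\cup\{\infty\}$.
\end{cor}

Both statements are proved in Appendix \ref{a:main}. The following remarks discuss their scope and their relation to earlier work.

\begin{remark}
Take $h(t)=t$ in part (a). The resulting family is GAS under every signal that has an average dwell time, however small, and any chatter bound. Yet it is not GAS under some signal with $O(\tilde h(t))$ switches, where $\tilde h(t)/t$ may grow as slowly as we please. At the other end of the scale, a gauge of order $t^{3/2}(\ln t)^q$ falls under (a) if $q\le\frac12$ and under (b) if $q>\frac12$.
\end{remark}

\begin{remark}
These distinctions are not detected by the multiple Lyapunov-like functions $V_k$ of \cite{KC}. Suppose that $h(t)/t\to\infty$, that $\Nt\to\infty$, and that the transition frequencies converge to limits $\rho_{kl}$. All $h$-fractions of activation tend to zero, so the condition of \cite[\S3]{KC} requires $\sum\rho_{kl}\ln\mu_{kl}<0$, where $V_l\le\mu_{kl}V_k$. But for any fixed $x\ne0$, the product of the $\mu_{kl}$ over the switches up to time $t$ is at least $V_{\sigma(t)}(x)/V_{\sigma(0)}(x)\ge c$. Hence that sum is nonnegative.
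\end{remark}

\begin{remark}
The integral $I(h)$ can already be seen in the planar pair
\[
A_\pm=\begin{pmatrix}0&\mp1\\ \pm1&-1\end{pmatrix}.
\]
In polar coordinates, $\frac{\mathrm d}{\mathrm dt}\ln r=-\sin^2\varphi$ and $\frac12\le|\dot\varphi|\le\frac32$. Thus $\ln r$ drops by at least $cS^3$ on an interval of constancy of length $S\le1$. If $\hat\nu_h<\infty$, then $[T,2T]$ splits into $O(h(2T))$ such intervals. By convexity, the drop on $[T,2T]$ is at least a constant multiple of $T^3/h(2T)^2$. Summing over dyadic $T$, we see that the pair is $h$-stable for every gauge with $I(h)=\infty$. Since $A_++A_-$ is singular, it is not uniformly exponentially stable. This pair therefore separates the gauges in (a) from those in (b). Part (a) requires separation \emph{within} the first class.
\end{remark}

\begin{remark}
The families in part (a) depend on $h$ and $\tilde h$, and they satisfy $\sup_{\sigma,t}\lVert\Phi_\sigma(t)\rVert<\infty$. What fails under faster switching is convergence to zero. They lie on the boundary of the stability region: subtracting $\varepsilon I$, with $\varepsilon>0$, from each matrix makes them uniformly exponentially stable.
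\end{remark}

\begin{remark}
Several ingredients have precedents. The clock rests on the classical worst-trajectory analysis of planar systems; see, e.g., \cite{Bos}. Morris \cite{Mor23} used Kronecker sums with a marginally stable planar system to construct a Barabanov norm that is not strictly convex. In Fact \ref{f:dioph}, two numbers take turns at being well approximated by rationals. This device goes back to Khintchine \cite{Khi} and was used in dynamics by Yoccoz \cite{Yoc}. In part (b), a second-order estimate comes from the convexity of an extremal norm, as it does in \cite{MP} for a fixed dwell time. The random ordering used in that part is related to \cite{AV,COS}.
\end{remark}

\section{A two-parameter example}\label{s:example}

Fix $(\alpha,\beta)\in U_0$. We describe a family for which, roughly speaking, the least contraction that a signal can achieve with $\nu$ switches per unit time is $R(\nu)^2$.

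\subsection{The systems}
Consider three oscillators, with joint position $\theta=(y^1,y^2,y^3)\in\R^9$ and sizes $w_k=y^k_1+y^k_2+y^k_3$. Put
\[
F_1=\sin(w_1-\alpha w_2)\sin(w_1-\beta w_2),\qquad F_2=\sin w_3-\sin^4w_1 .
\]
Let $\lambda_1,\dots,\lambda_{15}$ be the following linear forms on $\R^9$: the nine coordinates, and
\[
(\beta-\alpha)w_2,\quad 2w_1-(\alpha+\beta)w_2,\quad w_3,\quad 0,\quad 2w_1,\quad 4w_1 .
\]
Define
\[
\chi(\theta)=\bigl(\cos\lambda_m(\theta),\,\sin\lambda_m(\theta)\bigr)_{m=1}^{15}\in\R^{30}.
\]
By the product-to-sum formulas, $F_1$, $F_2$ and all $\sin y^k_i$ are linear functionals of $\chi(\theta)$.

Each mode $u$ has a \emph{phase} $\kappa_u\in\{0,1,2,3\}$, a \emph{velocity} $b_u\in\R^9$, and a matrix $D_u$ with $30$ columns. Components of $b_u$ that are not mentioned below are zero.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item \emph{Phase $0$ (rest; $1$ mode).} Here $b_u=0$, and $D_u$ is the orthogonal projection onto $\chi(0)^\perp$.
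\item \emph{Phase $1$ (load; $8$ modes).} Each of $y^1_1,y^2_1,y^3_1$ has velocity $0$ or $1$, and $D_u=0$.
\item \emph{Phase $2$ (run; $27$ modes).} For $(i_1,i_2,i_3)\in\{1,2,3\}^3$, the oscillator $y^k$ has velocity $e_{i_k+1}-e_{i_k}$, and $D_u$ is chosen so that
\[
D_u\chi(\theta)=\bigl(\sin y^1_{i_1+2},\ \sin y^2_{i_2+2},\ \sin y^3_{i_3+2},\ F_1,\ F_2\bigr).
\]
\item \emph{Phase $3$ (unload; $32$ modes).} Each of $y^1_1,y^2_1,y^3_1,y^3_2,y^3_3$ has velocity $0$ or $-1$, and $D_u=0$.
\end{itemize}
Let $S_u$ be block diagonal with blocks $\lambda_m(b_u)\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. It is skew-symmetric, and $\frac{\mathrm d}{\mathrm dt}\chi(\theta)=S_u\chi(\theta)$ whenever $\dot\theta=b_u$. Our family consists of the $68$ matrices
\begin{equation}\label{e:family}
A_u=H_{\kappa_u}\otimes I_{30}+I_2\otimes\bigl(S_u-D_u^\top D_u\bigr)\in\R^{60\times60}.
\end{equation}
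The solutions of \eqref{e:sys} are spanned by the products $z\otimes\xi$, where
\begin{equation}\label{e:factors}
\dot z=H_{\kappa_\sigma}z,\qquad
\dot\xi=(S_\sigma-D_\sigma^\top D_\sigma)\xi .
\end{equation}
We have $\frac{\mathrm d}{\mathrm dt}|\xi|^2=-2|D_\sigma\xi|^2$. Together with Fact \ref{f:clock}, this shows that each $A_u$ is Hurwitz and that $\Phi_\sigma(t)$ is uniformly bounded.

\subsection{The switching signals}\label{s:cycles}
Choose $w_1,w_2\in\mathcal Z\setminus\{0\}$ and $w_3\in(0,1]$. The \emph{cycle} with these sizes is the following signal on $[0,4)$, described through the solution of $\dot\theta=b_\sigma$, $\theta(0)=0$. It rests on $[0,1)$. On $[1,2)$ it raises each $y^k_1$ to $w_k$ and holds it there. On $[2,3)$ each oscillator performs its regular motion. On $[3,4)$ each nonzero coordinate is lowered to $0$ and held there. The last step is possible because $y^k(3)=(w_k,0,0)$ for $k=1,2$, and $y^3(3)\in[0,1]^3$.

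A cycle has at most $C/\min_kw_k$ switches. Along it, the only components of $D_\sigma\chi(\theta)$ that can be nonzero are the constants $F_1$ and $F_2$ in phase $2$. To make $F_1$ small, the rational number $w_1/w_2$ should be close to $\alpha$ or $\beta$. To make $F_2$ small, the third oscillator should switch about $w_1^{-4}$ times. Better rational approximations are thus paid for with switches.

\subsection{The verification}
The next proposition shows that, as far as $h$-stability is concerned, arbitrary signals do no better than concatenations of cycles. It is proved in Appendix \ref{a:main}.

\begin{prop}\label{p:transfer}
Consider the family \eqref{e:family} and the function $R$ in \eqref{e:R}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $h$ be a gauge with $h(1)=1$. If $\sum_jR(K\omega_j)^2=\infty$ for every $K\ge1$, then the family is $h$-stable.
\item If $\nu_j\ge1$ and $\sum_jR(\nu_j)^2<\infty$, then there is a signal with $\Nt\le C\sum_{j\le t}\nu_j$ for which \eqref{e:sys} is not GAS.
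\end{enumerate}
\end{prop}

Taking $\nu_j=K\omega_j$ in (ii) shows that the condition in (i) is also necessary. For instance, if $\alpha$ or $\beta$ is rational, then $R$ eventually vanishes, and the family is not $h$-stable for any gauge. If $\alpha=\sqrt{3/2}$ and $\beta=\sqrt3$, then $c/\nu\le R(\nu)\le1/\nu$, and the family is $h$-stable exactly for the gauges with $I(h)=\infty$. Fact \ref{f:dioph} supplies the behaviour between these extremes.

\section{Concluding remarks}\label{s:concl}

Among functions $h$ with $h(t)/t$ nondecreasing, the notions of $h$-stability form a strict hierarchy as long as $I(h)$ diverges, and they all coincide once it converges. We have not tried to minimize the numbers $60$ and $68$. We do not know the least dimension, or the least number of modes, for which Theorem \ref{t:main}(a) holds. Our parameters $\alpha$ and $\beta$ come from a limiting construction, and it would also be interesting to know which critical exponents occur for matrices with rational entries.

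\appendix
\section{}\label{a:facts}
Here we prove the facts stated in \S\ref{s:prelim}.

\begin{proof}[Proof of Fact \ref{f:clock}]
For $\mu\in[0,\frac12]$ let
\[
H_0=\begin{pmatrix}\frac12-\mu&-1\\1&-\frac12-\mu\end{pmatrix},
\]
and let $H_j$ be its conjugate by the rotation through $j\pi/4$. In polar coordinates, $\dot z=H_0z$ reads
\[
\dot\varphi=a(\varphi)\coloneqq1-\tfrac12\sin2\varphi,\qquad
\frac{\mathrm d\ln r}{\mathrm d\varphi}=G(\varphi)\coloneqq\frac{\frac12\cos2\varphi-\mu}{a(\varphi)} .
\]
For $H_j$ the same equations hold with $a_j=a(\cdot-j\pi/4)$ and $G_j=G(\cdot-j\pi/4)$.

By the intermediate value theorem there is $\zeta\in\R$ with $2(\mu+\zeta)=\sqrt{1+\zeta^2}\cos\frac\pi4$. Then
\[
G(\varphi)-\zeta=\frac{\sqrt{1+\zeta^2}}{2a(\varphi)}\Bigl(\cos(2\varphi-\arctan\zeta)-\cos\frac\pi4\Bigr).
\]
So $J_0=\{G\ge\zeta\}$ is, modulo $\pi$, an arc of length $\pi/4$, and $G\le\zeta-c\dist(\cdot,J_0)$ outside it. The sets $J_j=J_0+j\pi/4$ tile the line. Hence $\bar G=\max_jG_j$ satisfies
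\begin{equation}\label{e:gap}
\bar G=G_j\ \text{ on }J_j,\qquad \bar G-G_j\ge c\dist(\cdot,J_j)\ \text{ everywhere}.
\end{equation}
The integral $\int_0^\pi\bar G$ is continuous in $\mu$, and it is nonpositive for $\mu=\frac12$. For $\mu=0$ we have $G=-\frac12(\ln a)'$, so $\int_0^\pi G=0$, and $\int_0^\pi\bar G>0$ by \eqref{e:gap}. Fix $\mu>0$ with $\int_0^\pi\bar G=0$. The $H_j$ have negative trace and positive determinant, so they are Hurwitz. Multiply them, and thus the $a_j$, by a common positive number so that mode $j$ crosses an arc of $J_j$ in unit time. This leaves the $G_j$ unchanged.

The function $W(z)=r\exp(-\int_0^\varphi\bar G)$ is well defined and comparable to $|z|$, and
\[
\frac{\mathrm d}{\mathrm dt}\ln W(z)=-a_\kappa(\varphi)\bigl(\bar G(\varphi)-G_\kappa(\varphi)\bigr).
\]
This proves (i). Starting at the left endpoint of an arc of $J_0$ gives (ii).

For (iii), note that $c\le\dot\varphi\le C$. If $L$ is large enough, then $\varphi(s)$ is such a left endpoint for some $s\in[t_0,t_0+L-5]$. Let $\mathcal B$ be the set of $t\in[0,5]$ with $\varphi(s+t)\notin J_{\kappa(s+t)}$, and let $m$ be its measure. During $[s,s+5]$, the angle spends a time at most $C\varepsilon$ within distance $\varepsilon$ of the endpoints of the arcs. Taking $\varepsilon=m/(2C)$ and using \eqref{e:gap}, we get $\ell\ge cm^2$.

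Let $\bar a=a_j$ on the interior of $J_j$, and put $\Theta(t)=\int_{\varphi(s)}^{\varphi(s+t)}\mathrm d\varphi/\bar a(\varphi)$. This function is Lipschitz, and $\dot\Theta=1$ almost everywhere outside $\mathcal B$. Thus $|\Theta(t)-t|\le Cm$ on $[0,5]$. For almost every $t\notin\mathcal B$ we have $\kappa(s+t)=\kappa_*(\Theta(t))$, and this equals $\kappa_*(t)$ unless $\dz t\le Cm$. The exceptional set therefore has measure at most $Cm\le C\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:osc}]
\textsf{Step 1: proof of \eqref{e:osc1}.} Let
\[
p(y)=(y_2-y_1)(y_3-y_2)(y_1-y_3)/|y|,\qquad p(0)=0.
\]
This function is invariant under cyclic permutations of the coordinates. It is positively homogeneous of degree $2$ and smooth away from $0$, so its gradient is globally Lipschitz. At $y^\circ=s(e_2-e_1)$ we have $p(y^\circ)=\sqrt2\,s|s|$, whence $\nabla p(y^\circ)\cdot(e_2-e_1)=2|y^\circ|$. A point $y$ with coordinate sum $w$ lies within $C(w+|y_3|)$ of such a point $y^\circ$. By cyclic symmetry, along \eqref{e:osc},
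\[
\frac{\mathrm d}{\mathrm dt}p(y)\ge2|y|-C\bigl(w+|y_{i(t)+2}|\bigr).
\]
Since $p(y(0))=0$ and $p(y(1))\le C|y(1)|^2\le C|y(1)|$, we obtain
\[
\int_0^1|y|\dd t\le C\bigl(\Delta+w+|y(1)|\bigr).
\]
On an interval of constancy of length $S$, the point $y$ moves along a line at speed $\sqrt2$, so the integral of $|y|$ over it is at least $S^2/4$. The Cauchy--Schwarz inequality now gives $\int_0^1|y|\dd t\ge1/(4M)$.

\textsf{Step 2: proof of \eqref{e:osc2}.} We may assume $w>0$. Put $\tau=2\pi\sqrt{-1}/3$. On the plane $y_1+y_2+y_3=1$ define
\[
f(y)=\sum_{j=1}^3\frac{y_j^2}{|y|^2}\exp\bigl(\tau(j+y_{j+1}-y_{j+2})\bigr).
\]
The first and second derivatives of $f$ are bounded on this plane. On the line $y_{i+2}=0$, only the terms $j=i$ and $j=i+1$ survive, and their exponential factors agree. There $f=\exp(\tau(i+y_{i+1}))$. So the derivative $\partial_if$ in the direction $e_{i+1}-e_i$ equals $\tau f$ on that line, and $|\partial_if-\tau f|\le C|y_{i+2}|$ on the whole plane.

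The function $q(t)=f(y(t)/w)$ therefore satisfies
\[
|q(0)|=1,\qquad
\Bigl|\dot q-\frac\tau wq\Bigr|\le\frac{C|y_{i(t)+2}|}{w^2},\qquad
|q(1)-q(0)|\le\frac{C|y(1)-y(0)|}{w}.
\]
As $\tau$ is purely imaginary, it follows that
\[
\dz{1/(3w)}\le|e^{\tau/w}-1|\le Cw^{-2}\bigl(\Delta+|y(1)-y(0)|\bigr).
\]
Let $n$ be a positive integer nearest to $1/(3w)$. Since $1/(3w)\ge\frac13$, we have $|n-1/(3w)|\le2\dz{1/(3w)}$ and $1/n\le9w/2$. Hence
\[
\Bigl|w-\frac1{3n}\Bigr|=\frac wn\Bigl|n-\frac1{3w}\Bigr|\le9w^2\dz{1/(3w)},
\]
and \eqref{e:osc2} follows.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:dioph}]
We use three properties of \eqref{e:R}. First, $\dz{mn\gamma}\le m\dz{n\gamma}$ gives
\begin{equation}\label{e:scale}
R(m^4\nu)\le m^{-2}R(\nu)\qquad\text{for all positive integers }m.
\end{equation}
Second, if $\gamma$ is rational with denominator $q$, then $r_\gamma(\nu)=0$ for $\nu\ge q^4$. Third, if $\gamma$ is a quadratic irrational, then $\dz{n\gamma}\ge c_\gamma/n$ for some $c_\gamma>0$ and all $n\ge1$, so $r_\gamma(\nu)\ge c_\gamma/\nu$.

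We construct nondegenerate closed rectangles $U_s=X_s\times Y_s$ with $U_s\subset U_{s-1}$, increasing integers $T_s$, and rationals $\alpha_s$ in the interior of $X_s$. They will satisfy $r_{\alpha_s}(g_j\omega_j)=0$ for $j>T_s$, and, throughout $U_s$,
\begin{equation}\label{e:induct}
\sum_{j\le T_s}R(g_j\omega_j)^2<T_0+2-2^{-s},
\qquad
\sum_{j\le T_s}R(s\omega_j)^2>s\quad\text{if }s\ge1.
\end{equation}
Any point of $\bigcap_sU_s$ then has the required properties, since $R$ is nonincreasing. To start, take $\alpha_0=9/8$, and take $T_0$ such that $g_j\ge8^4$ for $j>T_0$. Now suppose that stage $s-1$ is complete.

\textsf{Step 1: moving to an irrational pair.} Choose a quadratic irrational $\beta'$ in the interior of $Y_{s-1}$, and write $a=c_{\beta'}$. Choose an integer $m\ge2/a$ so large that $12s/m^4<2^{-s-1}$ and that both numbers $\beta'\pm1/(am^2)$ are interior to $Y_{s-1}$. Choose an integer $t\ge T_{s-1}$ with $g_j\ge16sm^4$ for $j>t$. Finally, choose a quadratic irrational $\alpha'$ in the interior of $X_{s-1}$, so close to $\alpha_{s-1}$ that
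\begin{equation}\label{e:early}
\sum_{T_{s-1}<j\le t}r_{\alpha'}(g_j\omega_j)^2<2^{-s-1}.
\end{equation}
The series $\sum_jR_{\alpha',\beta'}(s\omega_j)^2$ diverges by the third property, and its terms are at most $1$. So there is an integer $T>t$ with
\[
4s<\sum_{t<j\le T}R_{\alpha',\beta'}(s\omega_j)^2\le4s+1.
\]

\textsf{Step 2: making $\beta$ rational.} Let $Q=\lceil(s\omega_T)^{1/4}\rceil$. Dirichlet's approximation theorem gives integers $p$ and $1\le q\le mQ$ with $|q\beta'-p|<1/(mQ)$. Then $q>amQ$, so $\beta_s=p/q$ satisfies $|\beta_s-\beta'|<1/(am^2Q^2)$. In particular, $\beta_s$ is interior to $Y_{s-1}$. For $n\le Q$,
\[
n|\beta_s-\beta'|\le\frac{a}{2n}\le\frac12\dz{n\beta'}.
\]
Thus, for $j\le T$, replacing $\beta'$ by $\beta_s$ changes $R(s\omega_j)$ by a factor in $[\frac12,\frac32]$. Using also \eqref{e:scale}, we get
\begin{equation}\label{e:middle}
s<\sum_{t<j\le T}R_{\alpha',\beta_s}(s\omega_j)^2<12s,
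\qquad
\sum_{t<j\le T}R_{\alpha',\beta_s}(g_j\omega_j)^2<2^{-s-1}.
\end{equation}
For $j>T$ we have $g_j\omega_j\ge16sm^4\omega_T\ge(mQ)^4\ge q^4$, and so $r_{\beta_s}(g_j\omega_j)=0$.

\textsf{Step 3: making $\alpha$ rational.} Choose a rational $\alpha_s$ in the interior of $X_{s-1}$, so close to $\alpha'$ that \eqref{e:early} and \eqref{e:middle} hold with $\alpha_s$ in place of $\alpha'$. Choose $T_s>T$ such that $r_{\alpha_s}(g_j\omega_j)=0$ for $j>T_s$. At the point $(\alpha_s,\beta_s)$, the indices $T_{s-1}<j\le T_s$ contribute less than $2^{-s}$ to the first sum in \eqref{e:induct}, and more than $s$ to the second. Hence \eqref{e:induct} holds at this point. By continuity it holds on a small rectangle $U_s\subset U_{s-1}$ centred there.
\end{proof}

\section{}\label{a:main}
Here we prove Proposition \ref{p:transfer}, Theorem \ref{t:main} and Corollary \ref{c:exp}.

\begin{proof}[Proof of Proposition \ref{p:transfer}\textup{(i)}]
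Let $z$ and $\xi$ be nonzero solutions of \eqref{e:factors}, and put $V(t)=W(z(t))|\xi(t)|$. Both factors are nonincreasing. We claim that if $\sigma$ has at most $M$ intervals of constancy in $(t_0,t_0+L)$, then
\begin{equation}\label{e:window}
\ell\coloneqq\ln V(t_0)-\ln V(t_0+L)\ge cR(CM)^2 .
\end{equation}
Since $R\le1$, we may assume in proving this that $\ell$ is smaller than a suitable constant.

\textsf{Step 1: the signal nearly follows the four phases.} Take $s$ from Fact \ref{f:clock}(iii), shift time so that $s=0$, and normalize $|\xi(0)|=1$. Fix one mode of each phase. Define $\tilde\sigma$ on $[0,5)$ to be $\sigma(t)$ if this mode has phase $\kappa_*(t)$, and the fixed mode of phase $\kappa_*(t)$ otherwise. Then $\tilde\sigma$ differs from $\sigma$ on a set of measure at most $C\sqrt\ell$, and it has at most $M$ intervals of constancy in $[2,3)$.

We have $\int_0^5|D_\sigma\xi|^2\dd t=\frac12(1-|\xi(5)|^2)\le\ell$. By the Cauchy--Schwarz inequality and $|\xi|\le1$,
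\[
\int_0^5\bigl(|D_{\tilde\sigma}\xi|+|\dot\xi-S_{\tilde\sigma}\xi|\bigr)\dd t\le C\sqrt\ell .
\]
Let $O(t)$ be the transition matrix generated by $S_{\tilde\sigma}$, which is orthogonal. Variation of constants gives $|\xi(t)-O(t)\xi(0)|\le C\sqrt\ell$, and hence
\[
\int_0^5|D_{\tilde\sigma}O(t)\xi(0)|\dd t\le C\sqrt\ell.
\]
On $[0,1)$, $O(t)$ is the identity and $D_{\tilde\sigma}$ is the projection onto $\chi(0)^\perp$. So $|\xi(0)-a\chi(0)|\le C\sqrt\ell$ for a scalar $a$, and $|a|\ge c$ because $\ell$ is small. Let $\dot\theta=b_{\tilde\sigma}$, $\theta(0)=0$. Since $O(t)\chi(0)=\chi(\theta(t))$, we conclude that
\[
E\coloneqq\int_0^5|D_{\tilde\sigma}\chi(\theta)|\dd t\le C\sqrt\ell .
\]
It remains to show that $E\ge cR(CM)$.

\textsf{Step 2: the oscillators nearly obey their constraints.} We have $y^k(2)=(w_k,0,0)$ with $w_k\in[0,1]$, and the sizes $w_k$ are constant on $[2,3]$. All coordinates of $\theta$ stay in $[-2,2]$, where $|y|\le C|\sin y|$. The interval $[2,3]$ therefore yields
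\[
|F_1|,\ |F_2|\le E,\qquad \int_2^3|y^k_{i_k(t)+2}(t)|\dd t\le CE\quad(k=1,2,3).
\]
Each $\sin y^k_i$ is the inner product of $\chi(\theta)$ with a unit vector orthogonal to $\chi(0)$. So the interval $[4,5]$ yields $|\theta(4)|\le CE$.

For $k=1,2$, the coordinates $y^k_2$ and $y^k_3$ do not move on $[3,4]$. Hence $|y^k(3)-y^k(2)|\le CE$. By \eqref{e:osc2} there are $w'_1,w'_2\in\mathcal Z$ with $|w_k-w'_k|\le CE$. Since $F_1$ is Lipschitz,
\begin{equation}\label{e:product}
|w_1'-\alpha w_2'|\,|w_1'-\beta w_2'|\le CE.
\end{equation}
The coordinates of $y^3$ do not increase on $[3,4]$, so at time $3$ they are at least $-CE$. Their sum is $w_3$, and hence $|y^3(3)|\le C(w_3+E)$. By \eqref{e:osc1},
\begin{equation}\label{e:w3}
w_3+E\ge c/M.
\end{equation}

\textsf{Step 3: extracting a rational approximation.} Let $c_0>0$ be a sufficiently small constant. If $E\ge c_0/M$, we are done, because $R(\nu)\le1/\nu$. Otherwise \eqref{e:w3} gives $w_3\ge c/M$, and then $w_1^4\ge\sin w_3-E\ge c/M$. It follows that $w'_1\ge w_1/2$. Thus $w'_1=1/(3n)$ with $n^4\le CM$.

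We claim that, for each $\gamma\in\{\alpha,\beta\}$,
\[
|w'_1-\gamma w'_2|\ge\frac{\dz{n\gamma}}{12n^2}.
\]
If $w'_2=1/(3n')$ with $n'\le4n$, the left side equals $|n'-n\gamma|/(3nn')$, and the claim follows. Otherwise $w_2'\le w_1'/4$, and the left side is at least $w'_1/2=1/(6n)$. Moreover, the identity
\[
\beta(w'_1-\alpha w'_2)-\alpha(w'_1-\beta w'_2)=(\beta-\alpha)w'_1
\]
and the bound $\beta-\alpha\ge\frac14$ show that one of the two factors in \eqref{e:product} is at least $c/n$. Therefore
\[
E\ge cn^{-3}\min\{\dz{n\alpha},\dz{n\beta}\}\ge cR(CM),
\]
and \eqref{e:window} is proved.

\textsf{Step 4: summation.} Let $\hat\nu_h<\infty$. For large $m$, the interval $[2^{m-1},2^m]$ contains at least $c2^m$ disjoint windows of length $L$, and it contains $O(2^m\omega_{2^m})$ switches. At least half of the windows thus contain $O(\omega_{2^m})$ switches each. By \eqref{e:window} there is $K\ge1$, depending on $\sigma$, such that $\ln V$ drops by at least $c2^mR(K\omega_{2^m})^2$ on this interval. The sequence $R(K\omega_j)^2$ is nonincreasing and not summable. By Cauchy's condensation test, the drops have an infinite sum. Hence $z\otimes\xi\to0$, and since these products span all solutions, $\Phi_\sigma(t)\to0$.
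\end{proof}

\begin{proof}[Proof of Proposition \ref{p:transfer}\textup{(ii)}]
\textsf{Step 1: choice of a cycle.} For each $\nu\ge1$ there is a cycle with at most $C\nu$ switches along which $|D_\sigma\chi(\theta)|\le CR(\nu)$. Indeed, if $R(\nu)=1/\nu$, take $w_1=w_2=w_3=1/(3\lceil\nu\rceil)$. Otherwise $R(\nu)=\dz{n\gamma}/n^3$ with $n^4\le\nu$ and $\gamma\in\{\alpha,\beta\}$. Let $n'$ be an integer nearest to $n\gamma$, so that $n\le n'\le2n$, and take
\[
w_1=\frac1{3n},\qquad w_2=\frac1{3n'},\qquad w_3=\arcsin(\sin^4w_1)\ge\frac c\nu .
\]
Then $F_2=0$. One factor of $F_1$ is at most $\dz{n\gamma}/n^2$ in absolute value, and the other is at most $C/n$.

\textsf{Step 2: effect of one cycle.} Let $\Gamma$ be the transition matrix of $\xi$ over the part $[1,4]$ of this cycle, and write $\rho=R(\nu)$. Take $\xi(1)=\chi(0)$. The difference $\eta=\xi-\chi(\theta)$ satisfies
\[
\dot\eta=(S_\sigma-D_\sigma^\top D_\sigma)\eta-D_\sigma^\top D_\sigma\chi(\theta),\qquad\eta(1)=0.
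\]
So $|\eta|\le C\rho$, and therefore $|D_\sigma\xi|\le C\rho$. Consequently,
\[
\frac{\mathrm d}{\mathrm dt}\langle\xi,\chi(\theta)\rangle=-\langle D_\sigma\xi,D_\sigma\chi(\theta)\rangle\ge-C\rho^2 .
\]
Put $\hat\chi=\chi(0)/|\chi(0)|$. As $\theta(4)=0$ and $\lVert\Gamma\rVert\le1$, we obtain
\begin{equation}\label{e:Gamma}
1-C\rho^2\le\langle\Gamma\hat\chi,\hat\chi\rangle\le1,
\qquad\text{and hence}\qquad
|\Gamma\hat\chi-\hat\chi|,\ |\Gamma^\top\hat\chi-\hat\chi|\le C\rho .
\end{equation}

\textsf{Step 3: concatenation.} Let $j_0$ be large. Let $\sigma$ rest on $[0,4j_0)$, and for $j\ge j_0$ let it follow the cycle for $\nu_j$ on $[4j,4j+4)$. Then $\Nt\le C\sum_{j\le t}\nu_j$. Consider the solution with $\xi(4j_0)=\hat\chi$. Write $\xi(4j)=a_j\hat\chi+\xi_j^\perp$ with $\xi_j^\perp\perp\hat\chi$, and put $\rho_j=R(\nu_j)$. The rest phase fixes $\hat\chi$ and multiplies $\xi_j^\perp$ by $e^{-1}$. Since $|a_j|\le1$, \eqref{e:Gamma} gives
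\[
|\xi_{j+1}^\perp|\le e^{-1}|\xi_j^\perp|+C\rho_j,
\qquad
|a_{j+1}-a_j|\le C\rho_j^2+C\rho_j|\xi_j^\perp| .
\]
The first inequality implies $\sum_{j\ge j_0}|\xi_j^\perp|^2\le C\sum_{j\ge j_0}\rho_j^2$. The second then implies
\[
\sup_{j\ge j_0}|a_j-1|\le C\sum_{j\ge j_0}\rho_j^2,
\]
which is at most $\frac12$ for large $j_0$. Thus $|\xi|$ stays bounded away from zero. The phase of $\sigma(t)$ is $\kappa_*(t)$ for $t\ge4j_0$, so by Fact \ref{f:clock}(ii) some solution $z$ also stays bounded away from zero. The solution $z\otimes\xi$ of \eqref{e:sys} does not converge to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\textsf{Part (a).} Put $g_j=\max\{1,\inf_{t\ge j}\tilde h(t)/h(t)\}$, and take $(\alpha,\beta)$ from Fact \ref{f:dioph}. The family \eqref{e:family} is $h$-stable by Proposition \ref{p:transfer}(i). For large $t$ and all $j\le t$ we have $g_j\omega_j\le\tilde h(t)/t$. So Proposition \ref{p:transfer}(ii), with $\nu_j=g_j\omega_j$, gives a signal with $\Nt=O(\tilde h(t))$ for which the system is not GAS.

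\textsf{Part (b).} Consider a family that is not uniformly exponentially stable under arbitrary switching. We construct a signal with $\hat\nu_h<\infty$ and $\Phi_\sigma(t)\not\to0$.

In a suitable basis, the matrices are block triangular and each diagonal family is irreducible, that is, it has no nontrivial common invariant subspace. By variation of constants, some diagonal family fails to be uniformly exponentially stable. Its transition matrix is a diagonal block of $\Phi_\sigma$. We may therefore assume that the family is irreducible and that
\[
\Lambda\coloneqq\lim_{t\to\infty}t^{-1}\ln\sup_\sigma\lVert\Phi_\sigma(t)\rVert\ge0.
\]
Barabanov's theorem \cite{Bar} (see also \cite[Proposition 4]{Mor23}) provides a norm $v$ with the following property. From every point $x$ there starts a solution of $\dot x=A(t)x$, with $A(\cdot)$ measurable and valued in the convex hull of the family, such that $v(x(t))=e^{\Lambda t}v(x)$ for all $t\ge0$. The value of such a solution at a fixed time is a limit of values of solutions of \eqref{e:sys} from the same point \cite[Lemma 1]{Mor23}. Hence, for each $x$ and each $\delta\in(0,1]$, there is a signal $\sigma$ with
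\[
v(\Phi_\sigma(\delta)x)\ge(1-\delta^3)v(x).
\]

Let $t_u$ be the time that this signal spends in mode $u$ during $[0,\delta]$. For $u\ne u'$, let $t_{uu'}$ be the area of the set of pairs $0\le s<s'\le\delta$ with $\sigma(s)=u$ and $\sigma(s')=u'$. The Peano--Baker series gives, uniformly in $\sigma$,
\begin{equation}\label{e:PB}
\Phi_\sigma(\delta)=I+\sum_ut_uA_u+\frac12\sum_ut_u^2A_u^2+\sum_{u\ne u'}t_{uu'}A_{u'}A_u+O(\delta^3).
\end{equation}
For each $u$ with $t_u>0$, independently pick a time $s_u$ uniformly from $\sigma^{-1}(u)\cap[0,\delta]$. Let $\sigma'$ be the random signal that uses each of these modes once, for a time $t_u$, in increasing order of the $s_u$. The expansion \eqref{e:PB} for $\sigma'$ has the same $t_u$. Its coefficient of $A_{u'}A_u$ is $t_ut_{u'}$ if $s_u<s_{u'}$, and $0$ otherwise, so it has expectation $t_{uu'}$. Therefore $\mathbb E\,\Phi_{\sigma'}(\delta)=\Phi_\sigma(\delta)+O(\delta^3)$. By convexity of $v$, some realization of $\sigma'$ satisfies
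\begin{equation}\label{e:step}
v(\Phi_{\sigma'}(\delta)x)\ge(1-C\delta^3)v(x),
\end{equation}
and it has at most $|\mathcal P|$ intervals of constancy.

Put $m_j=\lceil\omega_j\rceil$, so that $\sum_jm_j^{-2}<\infty$. Choose $j_0$ with $Cm_j^{-3}\le\frac12$ for $j\ge j_0$. Start from a nonzero state and use a constant signal on $[0,j_0)$. For $j\ge j_0$, divide $[j,j+1)$ into $m_j$ equal intervals, and on each of them apply \eqref{e:step} to the current state. The resulting signal has $\Nt\le|\mathcal P|\sum_{j\le t}m_j\le2|\mathcal P|h(t)$. At all integer times $n\ge j_0$,
\[
v(x(n))\ge v(x(j_0))\prod_{j\ge j_0}(1-Cm_j^{-3})^{m_j}>0 .
\]
Thus the family is not $h$-stable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:exp}]
For Hurwitz matrices we have $\lVert\Phi_\sigma(t)\rVert\le C^{\Nt+1}e^{-ct}$. So every signal with $\Nt=o(t)$ gives GAS, and the critical exponent is at least $1$. If it exceeds $\frac32$, it is infinite by Theorem \ref{t:main}(b). The value $\infty$ is attained by a single Hurwitz matrix. For $p\in[1,\frac32]$, Theorem \ref{t:main}(a) with $h(t)=t^p$ and $\tilde h(t)=t^p\ln(e+t)$ gives a family with critical exponent $p$.
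\end{proof}

\end{document}
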